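\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\oB}{\overline{\mathcal{B}}}
\newcommand{\oP}{\overline{P}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\title{Non-Episodic Finite-Horizon RL without Recurrence:\\
Minimax Rates $T^{1/2}$, $T^{3/5}$ and $T^{2/3}$ with Truncated Lookahead}
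\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for reinforcement learning on a single trajectory scale with a mixing time, a diameter or a bias span. They become vacuous when part of the state drifts slowly, even if no action can affect the drift. We show that it is enough to restrict the effect of the learner's own actions. We relax each of the three classical conditions by comparing two action histories instead of two arbitrary states, and we determine the minimax rate of regret against the optimal finite-horizon policy in each case. If the effect of past actions fades in $\tau$ steps, the rate is $\widetilde\Theta(\sqrt{\tau SAT})$. If it can be undone in $\tau$ steps, the rate in $T$ is $\widetilde\Theta(T^{3/5})$. If it costs at most $H$ in future reward, the rate is $\widetilde\Theta((HSA)^{1/3}T^{2/3})$. The MDP may be multichain, with infinite diameter and value span of order $T$. Each rate is attained by a form of truncated lookahead. In contrast, any learner that is rate-optimal for large spans must incur large regret on an MDP whose actions have no effect on the state.
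\end{abstract}

\section{Introduction}

A course of treatment or a trading session happens once. The decision maker has $T$ steps and no resets. During those steps a disease may progress, or a market may change regime, in ways that never reverse. Yet a dose wears off, and a position can be closed. In such problems the state has a long memory while the actions have a short one.

The theory of reinforcement learning (RL) without resets does not separate these two kinds of memory. It assumes that the Markov decision process (MDP) mixes quickly \cite{ekm}, has small diameter \cite{jao}, or has small bias span \cite{regal}. The last assumption is the weakest. With $S$ states and $A$ actions it gives regret $\tO(\sqrt{\mathrm{span}\cdot SAT})$ for large $T$ \cite{zhangji,boone,zamir}. A single regime variable that changes about once in $T$ steps makes the span of order $T$, and the bound then says nothing.

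Xu and Gan \cite{xugan} drew attention to this non-episodic finite-horizon regime. They proposed to learn a $K$-step lookahead Q-function and found that it outperforms average-reward methods in experiments. Their regret is measured against a lookahead thresholding policy, which they show can itself lose reward linear in $T$. This leaves open when a learner can compete with the \emph{optimal} policy without recurrence, and at what rate.

Our starting point is that the classical conditions compare all pairs of states, whereas regret compares only the states reached by two policies from the same start at the same time. We impose the conditions on those pairs alone. The classical conditions all give the rate $\sqrt T$, but their relaxations give three different rates (Table~\ref{tab}). There are three contributions.
\begin{itemize}[leftmargin=14pt]
\item When past actions are \emph{forgotten} in $\tau$ steps, we prove regret $\tO(\sqrt{\tau SAT})$ for large $T$ (Theorem~\ref{th:F}). This is the minimax rate for mixing time $\tau$, obtained with no mixing of the state. The algorithm plans $\tO(\tau)$ steps ahead and commits to a geometrically distributed prefix of its plan.
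\item When past actions can be \emph{undone} in $\tau$ steps, we prove that the minimax exponent is $3/5$ (Theorems~\ref{th:C} and~\ref{th:lower}). The algorithm periodically removes from its value function the part that actions cannot affect. The lower bound has four states and two actions.
\item When past actions have \emph{bounded cost}, the exponent is $2/3$ (Theorems~\ref{th:R} and~\ref{th:lower}). The upper bound is a reduction to a discounted guarantee of \cite{zamir}. We also prove that optimality for large spans is incompatible with these rates (Theorem~\ref{th:span}). This supports the thesis of \cite{xugan} that truncation can be necessary for good finite-horizon performance.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Condition & Relaxes & Upper bound & Lower bound\\
\midrule
Forgetting time $\tau$ & uniform mixing & $\sqrt{\tau SAT}$ & $\sqrt{\tau SAT}$\\
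Catch-up time $\tau$ & diameter, with waiting & $\tau^2(SA)^{2/5}T^{3/5}$ & $T^{3/5}$\\
Recovery cost $H$ & bias span & $(HSA)^{1/3}T^{2/3}$ & $(HSA)^{1/3}T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Regret against the optimal $T$-step policy, omitting logarithms and terms of lower order in $T$.}
\label{tab}
\end{table}

\subsection{Additional Related Work}

\textbf{Recoverability.} Value stability \cite{ryabko} and recoverability \cite{leike} give asymptotic optimality in general environments. Our recovery cost is a quantitative version of these ideas. The $\gamma$-regret \cite{liusu,zamir} needs no recurrence, but its benchmark is evaluated along the learner's own trajectory. We know of no earlier minimax rates against the optimal policy for the three classes studied here.

\textbf{Exogenous States.} Uncontrolled state components are studied in \cite{dietterich,efroni}. Levine et al.\ \cite{levine} learn a representation from one trajectory when the exogenous part mixes quickly. Zanette and Brunskill \cite{zanette} adapt to bandit structure in episodic MDPs. Farias et al.\ \cite{farias} use differences of Q-values to reduce variance in experiments. We assume no factorization of the state and no mixing of its uncontrolled part.

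\textbf{Lookahead.} Rolling-horizon policies for known models are classical \cite{hl}. Executing a prefix of a plan appears in committed horizon control \cite{chc}. Our recentering step extends relative value iteration \cite{white}, which subtracts a constant.

\textbf{Tools.} Our estimates combine KL confidence sets \cite{filippi}, Bernstein bounds with a variance sum \cite{azar}, linear constraints on the transition set \cite{zhangji,boone}, and exploration with $1/n$ bonuses \cite{menard}. Nonnegative surpluses come from \cite{sj}, and the Markov rule for a mixture of policies from \cite{ds}. Apart from the $T^{3/5}$ bound, our lower bounds reparametrize the two-state example of \cite{jao}.

\section{Problem Setup: Finite Horizon MDP}

The MDP has $S$ states and $A$ actions. At each time $t=0,\dots,T-1$, with $T\ge2$, the learner sees $s_t$ and chooses $a_t$. The reward $r_t\in[0,1]$ and the next state are drawn from a fixed unknown law depending on $(s_t,a_t)$. The mean reward is $R(s,a)$ and the law of the next state is $P(s,a)$. Policies may be randomized and history dependent, and $\E^\pi_s$ denotes expectation under $\pi$ from $s$.

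For a function $f$ of the state, let $\spn(f)=\max f-\min f$, and write $pf$ for its mean under a law $p$. Set $P_af(s)=P(s,a)f$. A \emph{decision rule} $\sigma$ assigns a distribution over actions to each state, and $P_\sigma$ is its transition operator. The Bellman operators with and without reward are
\[
\B f(s)=\max_a\{R(s,a)+P_af(s)\},\qquad \B_0f(s)=\max_aP_af(s).
\]
We index values by the number of remaining steps:
\[
V_k=\B^k0,\qquad Q_k(s,a)=R(s,a)+P_aV_{k-1}(s),\qquad \Delta_k(s,a)=V_k(s)-Q_k(s,a)\ge0 .
\]
Thus $Q_k$ is the $k$-step lookahead reward of \cite{xugan}. The regret is
\begin{equation}\label{eq:regret}
\Reg=V_T(s_0)-\E\sum_{t<T}r_t=\E\sum_{t<T}\Delta_{T-t}(s_t,a_t),
\end{equation}
where the second form follows by telescoping. The letters $c,C$ denote positive universal constants, and $\tO$ hides powers of $\log(SAT)$.

\subsection{Hardness of Learning without Truncation}

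Some condition is needed for sublinear regret. It is not enough that each single mistake be cheap: the regret can be $\Omega(T)$ even when all gaps $\Delta_k$ are at most $1/8$ (Remark~\ref{rem:gaps}). Nor can we simply run a span-optimal algorithm with a large span bound.

\begin{theorem}\label{th:span}
Let $C_0\ge1$ and $1\le L\le T/(192C_0)^2$. Suppose a learner has regret at most $C_0\sqrt{LT}$ on every two-state, two-action MDP with $\max_k\spn(V_k)\le L$. Then it has regret at least $c\sqrt{LT}/C_0$ on an MDP whose transitions do not depend on the action.
\end{theorem}

The latter MDP is a contextual bandit, where $\tO(\sqrt T)$ regret is possible. The proof (Appendix~\ref{app:span}) shows that the learner must keep paying to test for a delayed effect that is not there.

\section{Influence of Past Actions}\label{sec:influence}

\begin{definition}[Influence]
The influence of actions on a function $f$ of the state is
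\[
I(f)=\sup_{s,\;m\ge0,\;\pi,\pi'}\big|\E_s^\pi f(s_m)-\E_s^{\pi'}f(s_m)\big| .
\]
\end{definition}

This is a seminorm, and $I(f)\le\spn(f)$. It vanishes when transitions do not depend on actions.

\begin{definition}[Three Conditions]\label{def:three}
Let $\tau,H\ge1$. An MDP has
\begin{enumerate}[label=(\roman*)]
\item \emph{forgetting time} $\tau$ if $I(P_{\sigma_1}\cdots P_{\sigma_k}f)\le e^{1-k/\tau}\spn(f)$ for all $k$, $f$ and decision rules $\sigma_1,\dots,\sigma_k$;
\item \emph{catch-up time} $\tau$ if $I(\B_0^kf)\le e^{1-k/\tau}\spn(f)$ for all $k$ and $f$;
\item \emph{recovery cost} $H$ if $I(V_k)\le H$ for all $k\le T$.
\end{enumerate}
\end{definition}

Under (i), earlier actions stop mattering whichever rules are followed next. Under (ii), they stop limiting what can be reached. Under (iii), they may matter for a long time, but they change the expected optimal future reward by at most $H$.

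Replacing $I$ by $\spn$ gives the classical conditions. The uniform mixing assumption of \cite{ekm} implies (i). Diameter $d$, together with an action that stays in place, implies (ii) with $\tau=O(d)$: travel to a maximizer of $f$ and wait there. A weakly communicating MDP with optimal bias $h^*$ satisfies $\spn(V_k)\le2\spn(h^*)$, which gives (iii).

\begin{remark}[Examples without Recurrence]
Let $s=(x,y)$, where $x$ is an arbitrary uncontrolled Markov chain. Suppose that at each step, with probability $1/\tau$, $y$ is redrawn from a law depending only on the new $x$. Coupling two copies with the same $x$ gives (i). This describes a treatment that wears off. Suppose instead that the next $y$ is the action, as for a trading position. Then $\B_0f$ depends only on $x$, so (ii) holds with $\tau=1$. Condition (i) fails, because a position can be held forever. In both examples $x$ may have several absorbing states, and $\spn(V_T)$ may be of order $T$.
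\end{remark}

\subsection{Optimality of the K-Step Lookahead Greedy Policy}

From now on, set
\[
\eps=T^{-4},\qquad K=\lceil\tau(1+4\log T)\rceil,\qquad\text{so that } e^{1-K/\tau}\le\eps .
\]

\begin{theorem}\label{th:structure}
\begin{enumerate}[label=(\alph*)]
\item Forgetting time $\tau$ implies catch-up time $\tau$, which implies recovery cost $K+1$.
\item Under recovery cost $H$, for every $\pi$, $s$ and $i\le k\le T$,
\[
\E_s^\pi V_{k-i}(s_i)\ge V_k(s)-i-H,\qquad
\E_s^\pi\sum_{t<i}\Delta_{k-t}(s_t,a_t)\le V_i(s)-\E_s^\pi\sum_{t<i}r_t+H .
\]
\item Under forgetting time $\tau$, $|\Delta_k-\Delta_{k'}|\le\eps T$ whenever $K<k,k'\le T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:structure}. By (c) and \eqref{eq:regret}, the lookahead greedy policy of \cite{xugan} with any depth above $K$ is within $T^{-2}$ of optimal under forgetting. That policy needs the model. The difficulty is to learn without paying for the myopic actions at the end of a truncated plan.

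\section{Online Lookahead}\label{sec:online}

Our two new algorithms run in \emph{rounds}, each starting where the previous one ended. At the start of a round they use all past data to build the following objects, defined in Appendix~\ref{app:alg} for a maximal depth $\ell$.

The first is an upper estimate $\oR\in[0,1]$ of the reward and a convex confidence set $\mathcal C(s,a)$ for $P(s,a)$. These give the optimistic operators
\[
\oP_af(s)=\max_{p\in\mathcal C(s,a)}pf,\qquad
\oB f(s)=\max_a\{\oR(s,a)+\oP_af(s)\},\qquad
\oB_0f=\max_a\oP_af,
\]
and the values $\oV_k=\oB^k0$. The \emph{surplus} of a backup of $f$ at $(s,a)$ is
\[
\oR(s,a)+\oP_af(s)-R(s,a)-P_af(s).
\]
The second is the \emph{$k$-step explorer}, a policy that seeks rarely sampled pairs. Computing these objects takes dynamic programming and linear maximization over convex sets. Set $\iota=\log(5SAT^4)$ and $D=S^2A\iota^2$.

\subsection{Online Lookahead under Forgetting}

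Executing a whole truncated plan causes a loss at the end of every round. Executing only its first step may never collect the data on which the plan relies. We randomize between the two.

\begin{alg}[Geometric-Commitment Lookahead]\label{alg:F}
Set $J=\lceil4\log_2T\rceil$, $\ell=(J+1)K$ and $q=\min\{1,(D/T)^{2/3}\}$. While at least $2\ell$ steps remain, play a round:
\begin{enumerate}[itemsep=0pt]
\item With probability $q$, run the $\ell$-step explorer.
\item Otherwise, draw $j\in\{1,\dots,J\}$ with probability proportional to $2^{-j}$. For $t=0,\dots,jK-1$, play an action attaining the maximum in $\oB\,\oV_{\ell-t-1}$ at the current state.
\end{enumerate}
Play the remaining steps arbitrarily.
\end{alg}

\begin{theorem}\label{th:F}
On every MDP with forgetting time $\tau$, Algorithm~\ref{alg:F} has
\[
\Reg=\tO\Big(\sqrt{\tau SAT}+\tau^2(S^2A)^{2/3}T^{1/3}\Big).
\]
\end{theorem}

The proof (Appendix~\ref{app:F}) compares the plan with the optimal policy by continuing both with the decision rules of their mixture. Forgetting makes the two continuations merge. This shows that a quantity dominating the regret must double every $K$ steps, unless the plan's surpluses account for it. The geometric commitment offsets this doubling.

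\begin{corollary}\label{cor}
Assume forgetting time $\tau$. Let $K'>K$ and $k_t=\min\{T-t,K'\}$, and suppose the thresholds satisfy $\gamma_t\le V_{k_t}(s_t)$. Then the thresholding regret $\E\sum_t(\gamma_t-Q_{k_t}(s_t,a_t))_+$ of Algorithm~\ref{alg:F} obeys the same bound.
\end{corollary}

Indeed, each summand is at most $\Delta_{k_t}\le\Delta_{T-t}+\eps T$. The algorithm needs neither the thresholds nor a margin.

\subsection{Online Lookahead under Catch-Up}

Under catch-up, a costly switch may be justified by a very small gain per step. A short plan misses such a switch. A long plan sees it, but its value function has large variance from the drift of the state. We therefore plan far ahead and repeatedly subtract an estimate of $\B_0^Kv$ from the current value function $v$. The function $\B_0^Kv$ carries the drift and has negligible influence.

\begin{alg}[Recentered Lookahead]\label{alg:C}
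Set $L=\lceil(T/(SA))^{1/5}\rceil$, $\ell=3L$ and $M=2L^2$. If $L\ge K$, then while at least $M$ steps remain, play a round:
\begin{enumerate}[itemsep=0pt]
\item Set $t_0=0$ and $t_L=M$. For $1\le j<L$, draw $t_j$ independently and uniformly from $\{2jL,\dots,2jL+L-1\}$.
\item Set $u_L=0$. For $j=L-1,\dots,0$, compute
\[
v^j_t=\oB^{\,t_{j+1}-t}u_{j+1}\quad(t_j\le t\le t_{j+1}),\qquad
\Phi_j=\oB_0^Kv^j_{t_j+K},\qquad u_j=v^j_{t_j}-\Phi_j .
\]
At time $t\in[t_j,t_{j+1})$ of the round, the plan plays an action attaining the maximum in $\oB v^j_{t+1}$.
\item With probability $1/2$, execute the whole plan. Otherwise, draw $t$ uniformly from $\{0,\dots,M-1\}$, execute $(t-K)_+$ steps of the plan, and then run the $(K+1)$-step explorer.
\end{enumerate}
Play the remaining steps arbitrarily.
\end{alg}

\begin{theorem}\label{th:C}
On every MDP with catch-up time $\tau$, Algorithm~\ref{alg:C} has
\[
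\Reg=\tO\Big(\tau^2(SA)^{2/5}T^{3/5}+\tau^2S^{3/2}\sqrt{AT}\Big).
\]
\end{theorem}

In the proof (Appendix~\ref{app:C}), the ends of rounds cost about $T/L^2$ and estimation costs about $\sqrt{LT}$. The main step bounds the error in $\Phi_j$, which involves actions that the plan does not take. For this we show that catch-up bounds the variance under all policies at once.

\subsection{Online Lookahead under Bounded Recovery Cost}

Here a discounted lookahead suffices. We use the FOCUS algorithm of \cite{zamir} with effective depth $1/(1-\gamma)$ of order $H^{2/3}(T/(SA))^{1/3}$. The reduction is in Appendix~\ref{app:R}.

\begin{theorem}\label{th:R}
There is a learner that, on every MDP with recovery cost $H$, has
\[
\Reg=\tO\Big((HSA)^{1/3}T^{2/3}+S(HSA)^{2/3}T^{1/3}\Big).
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $S,A\ge2$. For every learner, each of the following holds.
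\begin{enumerate}[label=(\alph*)]
\item If $\tau\ge2$ and $T\ge\tau SA$, some MDP with at most $S$ states, $A$ actions and forgetting time $\tau$ gives $\Reg\ge c\sqrt{\tau SAT}$.
\item If $T\ge243$, some MDP with four states, two actions and catch-up time $1$ gives $\Reg\ge T^{3/5}/256$.
\item If $H\ge1$ and $T\ge HSA$, some MDP with at most $S$ states, $A$ actions and recovery cost $H$ gives $\Reg\ge c(HSA)^{1/3}T^{2/3}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In (b), holding a position shifts a slowly mean-reverting signal by a small amount of unknown sign. The learner can measure the shift by holding the position, which is slow, or by switching it often, which incurs fees. The exponent $3/5$ balances these two costs.

\section{Conclusion}

Learning on one finite trajectory does not require the state to recur. The achievable rate depends on whether past actions fade, can be undone, or only have bounded cost. In each case a form of truncated lookahead competes with the optimal policy at the minimax rate in $T$.

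For forgetting and recovery, the leading terms are optimal in every parameter up to logarithms. For catch-up, we determine the exponent of $T$ but leave the best dependence on $S$, $A$ and $\tau$ open. The algorithms take $\tau$ or $H$ as input, and we have not optimized the lower-order terms. Lemma~\ref{lem:commit} uses only bounded values and nonnegative surpluses, so it may also be useful with function approximation.

\appendix

\section{Additional Algorithms}\label{app:alg}

All quantities below are computed at the start of a round and stay fixed during it. We omit the argument $(s,a)$ when it is clear.

Let $n$ be the number of visits to a pair. Let $\hat R$ and $\hat P$ be its empirical mean reward and transition law, with $\hat R=0$ and $\hat P$ uniform if $n=0$. Put $\beta=\min\{1,8S\iota/n\}$, with $\beta=1$ if $n=0$. Let $\hat V_k$ be the optimal $k$-step value of $(\hat P,\hat R)$. Define $X_0=0$ and
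\[
X_k(s)=\max_a\big\{\beta(s,a)+(1-\beta(s,a))\,\hat P(s,a)X_{k-1}\big\},\qquad G_k=3k\sqrt{X_k}.
\]
The $k$-step explorer plays the maximizing actions for $X_k,X_{k-1},\dots,X_1$ in turn.

If $\beta=1$, set $\oR=1$ and let $\mathcal C$ be the whole simplex. Otherwise set $\oR=\min\{1,\hat R+\sqrt{\beta/S}\}$ and
\begin{align*}
\mathcal C&=\big\{p:\ \KL(\hat P\|p)\le\beta/4,\ \ |(p-\hat P)\hat V_k|\le b_k\text{ for all }k\le\ell\big\},\\
b_k&=2\Big(\sqrt{\beta\Var_{\hat P}(\hat V_k)/S}+\sqrt{\beta\,\hat PG_k^2}+\ell\beta\Big).
\end{align*}
This set is compact and convex, and it contains $\hat P$.

\section{Technical Details of Section~\ref{sec:influence}}\label{app:structure}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
(a) We have $\B_0^kf=P_{\sigma_1}\cdots P_{\sigma_k}f$ for the maximizing rules, which gives the first implication. For $k\le K$, $I(V_k)\le K$. For $K<k\le T$, we have $0\le V_k-\B_0^KV_{k-K}\le K$, so $I(V_k)\le K+\eps T\le K+1$.

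(b) Let $\pi^*$ be optimal for $k$ steps. Then
\[
V_k(s)=\E_s^{\pi^*}\Big[\sum_{t<i}r_t+V_{k-i}(s_i)\Big]\le V_i(s)+\E_s^\pi V_{k-i}(s_i)+H .
\]
The first claim follows from $V_i\le i$. The second follows because the expected sum of gaps equals $V_k(s)-\E_s^\pi[\sum_{t<i}r_t+V_{k-i}(s_i)]$.

(c) Let $a_f$ and $a_g$ attain the maxima in $\B f(s)$ and $\B g(s)$. Then
\[
P_{a_g}(f-g)(s)\le(\B f-\B g)(s)\le P_{a_f}(f-g)(s).
\]
Hence $\B f-\B g=P_\sigma(f-g)$ for some randomized rule $\sigma$. Applying this $K$ times gives
\[
V_{k-1}-V_{k'-1}=P_{\sigma_1}\cdots P_{\sigma_K}(V_{k-1-K}-V_{k'-1-K}).
\]
The function in parentheses has constant sign, so its span is at most $T$. Thus $I(V_{k-1}-V_{k'-1})\le\eps T$. Taking $m=1$ in the definition of $I$ shows that $Q_k(s,a)-Q_{k'}(s,a)$ varies over $a$ by at most $\eps T$. The claim follows.
\end{proof}

\section{Technical Details of Section~\ref{sec:online}}

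\subsection{Estimation Lemmas}

Call a round \emph{valid} if, at its start, every pair with $\beta<1$ satisfies
\begin{equation}\label{eq:valid}
|\hat R-R|\le\sqrt{\beta/S},\qquad \KL(\hat P\|P)\le\beta/4,\qquad
|(\hat P-P)V_k|\le\sqrt{\beta\Var_P(V_k)/S}+k\beta
\end{equation}
for all $k\le T$. Fix a pair and a sample size $n$. Use Hoeffding's inequality, the method-of-types bound $\Pr(\KL(\hat P\|P)>x)\le(n+1)^Se^{-nx}$, and Bernstein's inequality. Together they show that \eqref{eq:valid} fails with probability at most $5Te^{-\iota}$. By a union bound, all rounds are valid with probability at least $1-T^{-2}$.

The \emph{regret of a round} is its conditional expected contribution to \eqref{eq:regret}, given the past. It is at most $T$, so invalid rounds contribute at most $1$ in total. Below, sums over rounds run over valid rounds. When we analyse one round, we condition on the past, restart time at $0$, and call its initial state $s$. Both algorithms have $\ell\le T$ whenever they play a round.

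For laws $p,p'$, let $d(p,p')^2=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Recall that $d(p,p')^2\le\KL(p\|p')$. Writing $d=d(p,p')$ and $\sd=\sqrt{\Var}$, we have
\begin{gather}
|(p-p')f|\le2d\sqrt{p'f^2}+\|f\|_\infty d^2,\label{eq:H1}\\
\sqrt{pf^2}\le\sqrt{p'f^2}+\|f\|_\infty d,\qquad \sd_p(f)\le\sd_{p'}(f)+\spn(f)\,d.\label{eq:H2}
\end{gather}
The first follows from $p-p'=(\sqrt p-\sqrt{p'})^2+2\sqrt{p'}(\sqrt p-\sqrt{p'})$ and Cauchy--Schwarz. The other two follow from the triangle inequality.

Define
\[
x_k^\pi(s)=\E_s^\pi\Big[1-\prod_{t<k}\big(1-\beta(s_t,a_t)\big)\Big].
\]

\begin{lemma}\label{lem:explore}
In a valid round, the following hold for every $k\le\ell$.
\begin{enumerate}[label=(\alph*)]
\item Every policy has $x_k^\pi\le3X_k$, and the $k$-step explorer has $x_k^\pi\ge X_k/4$.
\item $|V_k-\hat V_k|\le G_k$ and $|\oV_k-\hat V_k|\le G_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
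Consider any time-varying model with rewards in $[0,1]$ that are within $\sqrt\beta$ of $\hat R$, and with transitions $p$ such that $\KL(\hat P\|p)\le\beta/4$ wherever $\beta<1$. The true model is one example. The model formed by the maximizers in the backups for $\oV_k$ is another.

Fix a Markov policy. Before each transition, kill the process with probability $\beta(s_t,a_t)$. Let $\hat{\mathbb Q}$ and $\mathbb Q$ be the laws of the killed $k$-step path in the empirical model and in the chosen model. Let $\hat x$ and $x$ be the corresponding probabilities of being killed. By dynamic programming, $\hat x\le X_k(s)$, with equality for the explorer. The chain rule gives
\[
\KL(\hat{\mathbb Q}\|\mathbb Q)\le\tfrac14\,\E_{\hat{\mathbb Q}}\sum_{t<k}\mathbf 1\{\text{alive at }t\}\,\beta(s_t,a_t)=\hat x/4 .
\]
Therefore $|\sqrt x-\sqrt{\hat x}|\le\sqrt{\hat x}/2$. This proves (a), because a Markov policy maximizes $x_k^\pi$.

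Next compare the two values of the policy. Discarding killed paths changes their difference by at most $k\max\{x,\hat x\}\le\frac32k\sqrt{\hat x}$. Changing the rewards on surviving paths under $\hat{\mathbb Q}$ costs at most $\sqrt{k\hat x}$, by Cauchy--Schwarz. Changing $\hat{\mathbb Q}$ to $\mathbb Q$ costs at most $k\sqrt{\hat x/8}$, by Pinsker's inequality. The total is at most $G_k(s)$. Maximizing over policies gives (b).
\end{proof}

Follow any policy $\pi$ until time $t$ and then switch to the explorer. Part (a) gives
\begin{equation}\label{eq:G}
\E_s^\pi G_k(s_t)^2\le36k^2\max_{\pi'}\E_s^{\pi'}\Big[1-\prod_{i=t}^{t+k-1}\big(1-\beta(s_i,a_i)\big)\Big].
\end{equation}

For a parameter $B\in[0,\ell]$, define the \emph{width} of a pair at depth $k$ by
\[
w_k=\sqrt{\beta(1+\Var_P(V_k))/S}+\sqrt{\beta(PG_k^2+B^2)}+\ell\beta .
\]

\begin{lemma}\label{lem:width}
In a valid round, $P\in\mathcal C$ and $R\le\oR$, so all surpluses are nonnegative. If $k\le\ell$ and $|f-\oV_k|\le B$, then $\oP f-Pf$ and the surplus of a backup of $f$ are both at most $Cw_k$.
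\end{lemma}

\begin{proof}
If $\beta=1$, the surplus is at most $1+\spn(f)\le C\ell\beta$. Assume $\beta<1$, so that $d(\hat P,P)\le\sqrt\beta/2$. The reward satisfies $0\le\oR-R\le2\sqrt{\beta/S}$. By Lemma~\ref{lem:explore}(b), \eqref{eq:H1} and \eqref{eq:H2},
\begin{align*}
|(P-\hat P)(\hat V_k-V_k)|&\le\sqrt{\beta\hat PG_k^2}+\ell\beta/4,\\
\sd_P(V_k)&\le\sd_{\hat P}(\hat V_k)+\sqrt{\hat PG_k^2}+\ell\sqrt\beta/2 .
\end{align*}
With \eqref{eq:valid}, these give $|(P-\hat P)\hat V_k|\le b_k$. Hence $P\in\mathcal C$.

Let $p\in\mathcal C$. Then $d(p,P)\le\sqrt\beta$, and $|f-\hat V_k|\le G_k+B\le4\ell$. By \eqref{eq:H1},
\[
(p-P)f\le2b_k+2\sqrt{\beta P(G_k+B)^2}+4\ell\beta .
\]
Finally, \eqref{eq:H2} gives $\sd_{\hat P}(\hat V_k)\le\sd_P(V_k)+\sqrt{PG_k^2}+\ell\sqrt\beta$ and $\sqrt{\hat PG_k^2}\le\sqrt{PG_k^2}+3\ell\sqrt\beta$. So $b_k\le Cw_k$.
\end{proof}

\begin{lemma}\label{lem:sum}
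Suppose that rounds have length at most $M$.
\begin{enumerate}[label=(\alph*)]
\item $\sum_{\mathrm{rounds}}\min\{1,\sum_{t\in\mathrm{round}}\beta(s_t,a_t)\}\le CD$.
\item For any random set of steps and any depths $k_t\le\ell$, with every term evaluated at $(s_t,a_t)$,
\[
\E\sum_tw_{k_t}\le C\bigg(\sqrt{\frac DS\,\E\sum_t\big(1+\Var_P(V_{k_t})\big)}+\sqrt{D\,\E\sum_t\big(PG_{k_t}^2+B^2\big)}+\ell D+\ell MSA\iota\bigg).
\]
\item Every policy satisfies $\E_s^\pi\sum_{t<k}\Var_{P(s_t,a_t)}(V_{k-t-1})\le k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a round irregular if some count more than doubles during it, which includes a change from zero. There are at most $SA(1+\log_2T)$ irregular rounds. In any other round, the $i$-th overall visit to a pair has $\beta\le16S\iota/i$. So $\beta$ sums to at most $CD$ over the steps of regular rounds. This proves (a). For (b), use $w_k\le C\ell$ in irregular rounds and Cauchy--Schwarz in regular ones.

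For (c), $U_t=k-V_{k-t}(s_t)$ is a submartingale with values in $[0,k]$. The $t$-th expected variance is therefore at most $\E U_{t+1}^2-\E U_t^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:F}}\label{app:F}

\begin{lemma}[Geometric Commitment]\label{lem:commit}
In a valid round that takes step 2 of Algorithm~\ref{alg:F}, let $e_t$ be the surplus of the backup of $\oV_{\ell-t-1}$. With the expectation also taken over $j$,
\[
\E\sum_{t<jK}\Delta_{\ell-t}(s_t,a_t)\le2J\,\E\sum_{t<jK}e_t(s_t,a_t)+4J\ell\eps .
\]
\end{lemma}

\begin{proof}
Put $\delta_t=\oV_{\ell-t}-V_{\ell-t}\in[0,\ell]$ and $\xi_t(s,a)=\delta_t(s)-P_a\delta_{t+1}(s)$. Then
\[
\xi_t=\big(\oV_{\ell-t}-\oR-\oP\,\oV_{\ell-t-1}\big)+e_t-\Delta_{\ell-t}.
\]
The bracket is nonnegative, and it is zero at the actions of the plan.

Let $\rho_t$ and $\rho_t^*$ be the state--action laws at time $t$ of the plan and of an optimal $\ell$-step policy, both run from $s$ in the true MDP. Let $\mu_t$ and $\mu_t^*$ be their state marginals. On the support of $\rho_t^*$ we have $\xi_t\ge0$. On the support of $\rho_t$ we have $\xi_t=e_t-\Delta_{\ell-t}$. Define
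\[
Z_j=\sum_{t<jK}\big(\rho_t^*\xi_t+\rho_t\Delta_{\ell-t}\big),\qquad W_j=\sum_{t<jK}\rho_te_t .
\]
Expected sums of $\xi_t$ telescope under any policy. Therefore
\begin{equation}\label{eq:ZW}
Z_j-W_j=\sum_{t<jK}(\rho_t^*-\rho_t)\xi_t=(\mu_{jK}-\mu_{jK}^*)\delta_{jK}.
\end{equation}

Fix $j<J$. Let $\sigma_t(a\mid s')$ be proportional to $\rho_t(s',a)+\rho_t^*(s',a)$, and arbitrary at states of zero mass. Run these rules during $jK\le t<(j+1)K$, once from $\mu_{jK}$ and once from $\mu_{jK}^*$. Call the resulting state--action laws $\nu_t$ and $\nu_t^*$. By linearity and induction on $t$,
\[
\nu_t+\nu_t^*=\rho_t+\rho_t^* .
\]
Telescoping along these two runs gives
\[
(\mu_{jK}-\mu_{jK}^*)\delta_{jK}=\sum_{t=jK}^{(j+1)K-1}(\nu_t-\nu_t^*)\xi_t+(\mu_{jK}-\mu_{jK}^*)P_{\sigma_{jK}}\cdots P_{\sigma_{(j+1)K-1}}\delta_{(j+1)K}.
\]
By forgetting, the last term is at most $\eps\ell$. The sum is at most
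\[
\sum_{t=jK}^{(j+1)K-1}(\rho_t+\rho_t^*)|\xi_t|\le(Z_{j+1}-Z_j)+(W_{j+1}-W_j).
\]
Substituting in \eqref{eq:ZW}, we obtain
\[
2Z_j\le Z_{j+1}+W_{j+1}+\eps\ell .
\]
Also $Z_J\le W_J+\ell$ by \eqref{eq:ZW}, and $2^{-J}\le\eps$. Iterating gives, for every $j\le J$,
\[
2^{-j}Z_j\le2\sum_{i=1}^J2^{-i}W_i+2\eps\ell .
\]
Sum over $j$, divide by $1-2^{-J}$, and use $Z_j\ge\sum_{t<jK}\rho_t\Delta_{\ell-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:F}]
If $D\ge T$ or $2\ell>T$, the claim follows from $\Reg\le T$. Assume neither holds. There are at most $T/K$ rounds, and the steps after the last one cost at most $2\ell$.

By Theorem~\ref{th:structure}(a,b), an exploring round has regret at most $\ell+K+1$. These rounds contribute at most $Cq\ell T/K=\tO(D^{2/3}T^{1/3})$.

In the other rounds, both the planning depth and the remaining horizon exceed $K$ at every executed step. By Theorem~\ref{th:structure}(c), replacing the gaps in \eqref{eq:regret} by those in Lemma~\ref{lem:commit} changes the total by at most $\eps T^2$. By Lemmas~\ref{lem:commit} and~\ref{lem:width} with $B=0$, these rounds contribute at most $C+CJ\,\E\sum w$. Here the width at time $t$ of a round has depth $\ell-t-1$.

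We bound the two sums in Lemma~\ref{lem:sum}(b). By part (c) of that lemma, the variance sum is at most $T+\ell^2T/K=\tO(\tau T)$. By \eqref{eq:G} and Lemma~\ref{lem:explore}(a), the expected sum of $PG^2$ in a round starting at $s$ is at most $108\,\ell^3X_\ell(s)$.

Each round explores with probability $q$. When it does, the expectation of $\min\{1,\sum_t\beta\}$ is at least $X_\ell(s)/4$. Lemma~\ref{lem:sum}(a) thus gives $\E\sum_{\mathrm{rounds}}X_\ell(s)\le CD/q$. Hence
\[
\E\sum w=\tO\Big(\sqrt{\tau SAT}+\ell^{3/2}D/\sqrt q+\ell D+\ell^2SA\Big).
\]
Since $\ell=\tO(\tau)$ and $SA\le D\le D/\sqrt q=D^{2/3}T^{1/3}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:C}}\label{app:C}

If $L<K$, then $T\le K^2(SA)^{2/5}T^{3/5}$ and there is nothing to prove. Assume $L\ge K$. The steps outside rounds cost at most $M$, so we may also assume $M\le T$. Put $H=K+1$, which is a recovery cost by Theorem~\ref{th:structure}(a). Take $B=K$ in the widths.

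Lemma~\ref{lem:sum}(c) bounds the variance along one policy. The next lemma allows a different policy for each time.

\begin{lemma}[Variance under All Policies]\label{lem:var}
Assume catch-up time $\tau$. Let $t'\le T$, and let $\mathcal I$ be an interval of integers contained in $[\max\{K,t'-3L\},\,t')$. Then
\[
\sum_{t\in\mathcal I}\max_\pi\E_s^\pi\Var_{P(s_t,a_t)}(V_{t'-t-1})\le CKL^2 .
\]
\end{lemma}

\begin{proof}
Put $h_t=V_{t'-t}$ and $m_t=\max_\pi\E_s^\pi h_t(s_t)^2$. At all times used below, $0\le h_t\le4L$. Theorem~\ref{th:structure}(b) implies that, for every state $s'$ and policy $\pi$,
\begin{equation}\label{eq:square}
\big(\E_{s'}^\pi h_{t+i}(s_i)\big)^2\ge h_t(s')^2-8L(i+H).
\end{equation}
Taking $i=1$ gives
\[
\E_s^\pi\Var_{P(s_t,a_t)}(h_{t+1})\le m_{t+1}-\E_s^\pi h_t(s_t)^2+CKL .
\]
Let $\psi=-\B_0^K(-h_t^2)$, the least expectation of $h_t^2$ attainable in $K$ steps. By Jensen's inequality and \eqref{eq:square}, $\psi\ge h_{t-K}^2-CKL$. By catch-up, $I(\psi)\le16L^2\eps\le C$. So for every $\pi$,
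\[
\E_s^\pi h_t(s_t)^2\ge\E_s^\pi\psi(s_{t-K})\ge\max_{\pi'}\E_s^{\pi'}\psi(s_{t-K})-C\ge m_{t-K}-CKL .
\]
The $t$-th summand is thus at most $m_{t+1}-m_{t-K}+CKL$. The sum telescopes to at most $16(K+1)L^2+CKL^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:C}]
For a valid round starting at $s$, define
\[
y_t=\max_\pi\E_s^\pi\beta(s_t,a_t),\qquad Y=\sum_{t<M}y_t .
\]
These do not depend on the cut points $t_j$. Let $N$ be the number of rounds. Each round executes its whole plan with probability $1/2$, so $\E N\le2T/M=T/L^2$.

\emph{Step 1: coverage.} Put $\beta^*(s')=\max_a\beta(s',a)$. By Lemma~\ref{lem:explore}(a), $\B_0^i\beta^*\le3X_{K+1}$ for all $i\le K$. For $t\ge K$, catch-up gives
\[
y_t=\max_\pi\E_s^\pi(\B_0^K\beta^*)(s_{t-K})\le3\,\E_s^{\mathrm{plan}}X_{K+1}(s_{t-K})+\eps .
\]
For $t<K$, we have $y_t\le3X_{K+1}(s)$. By step 3 of the algorithm and Lemma~\ref{lem:explore}(a), the expectation of $\min\{1,\sum_t\beta\}$ over the round is at least $(Y/M-\eps)/24$. Lemma~\ref{lem:sum}(a) and Cauchy--Schwarz now give
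\begin{equation}\label{eq:Y}
\E\sum_{\mathrm{rounds}}Y\le CL^2D,\qquad \E\sum_{\mathrm{rounds}}\sqrt Y\le C\sqrt{TD}.
\end{equation}
Moreover, \eqref{eq:G} shows that for $t<t'\le\min\{M,t+3L\}$,
\begin{equation}\label{eq:Gy}
\max_\pi\E_s^\pi G_{t'-t-1}(s_{t+1})^2\le CL^2\sum_{t<i<t'}y_i .
\end{equation}
Summing the right side over distinct times $t$ gives at most $CL^3Y$, even if $t'$ depends on $t$.

\emph{Step 2: decomposition.} The operators $\oB$ and $\oB_0$ are monotone, commute with adding constants, and satisfy $\oB_0f\le\oB f\le\oB_0f+1$. Hence
\begin{equation}\label{eq:close}
0\le u_j\le K,\qquad 0\le v^j_t-\oV_{t_{j+1}-t}\le K .
\end{equation}
Fix the cut points. Let $\mu_t$ and $\mu_t^*$ be the state laws of the plan and of an optimal $M$-step policy. Let $W$ be the expected total surplus along the whole plan. We telescope within each block and use $v^j_{t_j}=u_j+\Phi_j$. Since surpluses are nonnegative,
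\[
V_M(s)\le u_0(s)+\sum_{j<L}\mu^*_{t_j}\Phi_j,\qquad
\E_s^{\mathrm{plan}}\sum_{t<M}r_t=u_0(s)+\sum_{j<L}\mu_{t_j}\Phi_j-W .
\]
Gaps are nonnegative, so a prefix of the plan has no more regret than the whole plan. By Theorem~\ref{th:structure}(b), the explorer adds at most $K+1+H$. The same theorem then bounds the regret of the round by the average, over the cut points, of
\begin{equation}\label{eq:round}
CK+W+\Gamma,\qquad \Gamma=\sum_{j=1}^{L-1}(\mu^*_{t_j}-\mu_{t_j})\Phi_j .
\end{equation}

\emph{Step 3: the recentering error.} Define $\omega(t,t')=\max_\pi\E_s^\pi w_{t'-t-1}(s_t,a_t)$. Fix $j\ge1$, and write $v=v^j_{t_j+K}$ and $f_i=\oB_0^{K-i}v$ for $0\le i\le K$. Then $v^j_{t_j+i}-K\le f_i\le v^j_{t_j+i}$. By \eqref{eq:close}, $|f_i-\oV_{t_{j+1}-t_j-i}|\le K$, so Lemma~\ref{lem:width} applies to each $f_i$.

Let $\sigma$ be the greedy policy for the backups $f_i=\oB_0f_{i+1}$. Telescoping along $\sigma$ gives, at every state $s'$,
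\[
0\le\Phi_j(s')-\B_0^Kv(s')\le C\,\E_{s'}^\sigma\sum_{i<K}w_{t_{j+1}-t_j-i-1}(s_i,a_i).
\]
By catch-up, $I(\B_0^Kv)\le4L\eps$. Consequently,
\[
(\mu^*_{t_j}-\mu_{t_j})\Phi_j\le4L\eps+C\sum_{i<K}\omega(t_j+i,t_{j+1}).
\]
Given $t_{j+1}$, the point $t_j$ is uniform over $L$ values. The average of the last sum is therefore at most
\[
\frac KL\sum_{t\in\mathcal I_j}\omega(t,t_{j+1}),\qquad \mathcal I_j=[2jL,\,2jL+L+K).
\]
The intervals $\mathcal I_j$ are disjoint, and Lemma~\ref{lem:var} applies to each with $t'=t_{j+1}$. Over all $j$ and $t\in\mathcal I_j$, the maximal expected variances thus sum to at most $CKL^3$. By \eqref{eq:Gy}, the maximal expectations of $PG^2$ sum to at most $CL^3Y$. Those of $\beta$ sum to at most $Y$. Cauchy--Schwarz gives
\[
\sum_j\sum_{t\in\mathcal I_j}\omega(t,t_{j+1})\le C\Big(\sqrt{KL^3Y/S}+L^{3/2}Y+KL\sqrt Y\Big).
\]
Multiply by $K/L$, sum over rounds, and use \eqref{eq:Y}:
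\begin{equation}\label{eq:Gamma}
\E\sum_{\mathrm{rounds}}\Gamma\le C\Big(K^{3/2}\sqrt{LTD/S}+KL^{5/2}D+K^2\sqrt{TD}\Big).
\end{equation}

\emph{Step 4: surpluses of the plan.} The quantity $\E\sum_{\mathrm{rounds}}W$ is twice the expected surplus collected in fully executed rounds. By \eqref{eq:close}, Lemma~\ref{lem:width} applies at each of their steps. Lemma~\ref{lem:sum}(c) bounds the expected variance sum by $9L^2$ per block, and there are at most $T/L$ such blocks. By \eqref{eq:Gy} and \eqref{eq:Y}, the expected sum of $PG^2$ is at most $CL^5D$. Lemma~\ref{lem:sum}(b) yields
\begin{equation}\label{eq:W}
\E\sum_{\mathrm{rounds}}W\le C\Big(\sqrt{LTD/S}+L^{5/2}D+K\sqrt{TD}+L^3SA\iota\Big).
\end{equation}

Combining \eqref{eq:round}, \eqref{eq:Gamma} and \eqref{eq:W},
\[
\Reg=\tO\Big(\frac{KT}{L^2}+K^{3/2}\sqrt{LSAT}+L^3SA+KL^{5/2}S^2A+K^2S\sqrt{AT}\Big).
\]
Since $L\ge K\ge2$, $L$ is within a factor of two of $(T/(SA))^{1/5}$. The first three terms are $O(K^2(SA)^{2/5}T^{3/5})$, and the last two are $O(K^2S^{3/2}\sqrt{AT})$.
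\end{proof}

\subsection{Proof of Theorem~\ref{th:R}}\label{app:R}

We use the following result of Zamir, Zurek and Chen \cite[Lemma 3.2 and Theorem 3.3]{zamir}, with their clipping parameter set to $L$. Consider any finite MDP with a known reward function in $[0,1]$. Let $\gamma=1-1/L\in(0,1)$, and let $V^\gamma$ be the optimal discounted value. With probability at least $1-1/T$, FOCUS satisfies
\begin{equation}\label{eq:focus}
\sum_{t<T}\big((1-\gamma)V^\gamma(s_t)-r_t\big)\le\tO\big(\sqrt{LSAT}+LS^2A\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:R}]
We first reduce to known rewards. After each step, draw a bit $b$ with mean $r_t$, append it to the next state, and pay it as the reward there. Start with $b=0$ and use horizon $T+1$. The new MDP has $2S$ states and values $b+V_{k-1}(s)$. Its recovery cost is therefore $H+1$, and the regret is unchanged. So we may assume known rewards. We may also assume $T\ge HSA$, since otherwise the bound is trivial.

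Let $v_t=\E V_{T-t}(s_t)$ for $t<T$, and $v_t=0$ for $t\ge T$. Fix $t<T$ and $j\ge1$, and condition on the history at time $t$. Compare the learner with a policy $\pi^*$ that is optimal for the remaining $T-t$ steps and arbitrary afterwards. The recovery cost gives
\[
v_t\le\E\Big[\E_{s_t}^{\pi^*}\sum_{i<j}r_i\Big]+v_{t+j}+H .
\]
Averaging over $j$ with weights $(1-\gamma)\gamma^{j-1}$ gives
\[
v_t\le\E V^\gamma(s_t)+H+\sum_{j\ge1}(1-\gamma)\gamma^{j-1}v_{t+j}.
\]
Unroll this from $t=0$. A renewal process with these geometric gaps visits each positive time with probability $1-\gamma$. Hence
\[
V_T(s_0)\le L+H+HT/L+\E\sum_{t<T}(1-\gamma)V^\gamma(s_t).
\]
Apply \eqref{eq:focus} with $L=2H^{2/3}(T/(SA))^{1/3}$.
\end{proof}

\section{Technical Details of the Lower Bounds}

Each example has a parameter $L\ge1$, with $\lambda=1-1/L$, and a state component $x\in\{-1,1\}$. The conditional mean of the next $x$ always has absolute value at most $1-1/(2L)$. Two laws on $\{-1,1\}$ with such means $m,m'$ satisfy
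\begin{equation}\label{eq:kl}
\KL\le\chi^2=\frac{(m-m')^2}{1-m'^2}\le2L(m-m')^2 .
\end{equation}
Rewards are deterministic and are the same across the models being compared.

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}[Proof of (a) and (c)]
Let $n=\lfloor S/2\rfloor$, $1\le L\le T/(SA)$ and $\eta=\frac14\sqrt{LnA/T}$. A state is a pair $(x,i)$, where the context $i$ is drawn uniformly from $\{1,\dots,n\}$ at every step. The reward is $(1+x)/2$. Each context $i$ has a good action $g_i$, and
\[
\E[x'\mid x,i,a]=\lambda x+(\eta/L)\mathbf 1\{a=g_i\}.
\]
By induction, $V_k(x,i)$ is a constant plus $\frac x2\sum_{j<k}\lambda^j$. A wrong action has gap $\frac\eta2(1-\lambda^{k-1})$. Since $L\le T/4$, this gap is at least $\eta/4$ at all times $t\le T/2$.

Draw the $g_i$ independently and uniformly. Fix $i$, and compare with the null model in which no action is good in context $i$. Up to time $T/2$, this context is visited at most $T/n$ times in expectation. The null law does not depend on $g_i$. By \eqref{eq:kl}, the divergence from the null law to the true law up to that time, averaged over the good actions, is at most
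\[
\frac{2\eta^2}{L}\cdot\frac{T}{nA}=\frac18 .
\]
Fix $1\le t\le T/2$ and condition on the current context being $i$, an event independent of the other observations so far. Under the null model, the learner plays $g_i$ with probability $1/A$. By Pinsker's inequality, it does so in the true model with probability at most $3/4$. Some choice of good actions therefore gives
\[
\Reg\ge\lfloor T/2\rfloor\,\eta/16\ge c\sqrt{LSAT}.
\]

For (a), take $L=\tau/2$. Any two transition laws are within total variation $\lambda+\eta/(2L)\le1-1/\tau$. Every $P_\sigma$ contracts spans by this factor, so the MDP has forgetting time $\tau$.

For (c), take $L=H^{2/3}(T/(SA))^{1/3}$. Under any policy, $\E x_m-\lambda^mx_0\in[0,\eta]$. Thus $I(V_k)\le\eta L/2\le H$.
\end{proof}

\begin{remark}\label{rem:gaps}
With $S=A=2$ and $L=T/4$, every gap in this family is at most $1/8$, yet the regret is $\Omega(T)$.
\end{remark}

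\begin{proof}[Proof of (b)]
Let $L=T^{1/5}\ge3$, $\eta=L^{-2}$ and $\theta\in\{-\eta,\eta\}$. The states are $(x,y)\in\{-1,1\}\times\{0,1\}$, and the initial state is $(1,0)$. For $a\in\{0,1\}$, set
\[
y'=a,\qquad \E[x'\mid x,y,a]=\lambda(x-\theta y)+\theta a,\qquad R=\frac{2+x-\mathbf 1\{a\ne y\}}4 .
\]
The mean of $x'$ has absolute value at most $\lambda+\eta\le1-1/(2L)$.

\emph{Catch-up time.} The function $z=x-\theta y$ satisfies $P_az=\lambda z$ for both actions. Hence affine functions of $z$ have zero influence, and
\[
\B_0(\alpha+\alpha'z+f)=\alpha+\alpha'\lambda z+\B_0f .
\]
For any $f$, $\B_0f$ is a maximum of two affine functions of $z$, with slopes of absolute value at most $\spn(f)/2$. Subtract the affine function that agrees with this maximum at $z=\pm1$. The remainder is zero when $y=0$, and has absolute value at most $\eta\spn(f)$ when $y=1$. Iterating, $\B_0^kf$ is an affine function of $z$ plus a function of span at most $(2\eta)^k\spn(f)$. Since $2\eta\le1/e$, both models have catch-up time $1$.

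\emph{Regret.} Let $N$ count the times $t<T$ with $y_t=1$, and let $N'$ count those with $a_t\ne y_t$. Under every policy, $\E z_t=\lambda^t$. The expected return is thus a constant plus $(\theta\,\E N-\E N')/4$. Let subscripts denote the sign of $\theta$. Comparing with never switching, and with switching once at time $0$, we get
\[
\Reg_-=\frac{\eta\,\E_-N+\E_-N'}4,\qquad \Reg_+\ge\frac{\eta(T-1-\E_+N)-1}4 .
\]

\emph{Information.} The means of $x'$ in the two models differ by $2\eta|a-\lambda y|$. This is $0$ when $a=y=0$, is $2\eta/L$ when $a=y=1$, and is at most $2\eta$ at a switch. By \eqref{eq:kl} and the chain rule, the laws of the trajectory satisfy
\[
\KL(\mathbb P_-\|\mathbb P_+)\le8\eta^2\Big(\frac{\E_-N}L+L\,\E_-N'\Big)=\frac{32\,\Reg_-}{L^3}.
\]
Suppose that $\Reg_-\le L^3/256$. Since $\eta T=L^3$, we have $\E_-N\le T/64$. Pinsker's inequality gives $\E_+N\le T/64+T/4$. Therefore
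\[
\Reg_+\ge\tfrac14\big(\tfrac{47}{64}L^3-2\big)\ge L^3/256=T^{3/5}/256 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:span}}\label{app:span}

\begin{proof}
Let $\eta=96C_0\sqrt{L/T}\le1/2$. The state is $x$, and the actions are $a\in\{0,1\}$. For $\theta\in\{0,1\}$, set
\[
\E[x'\mid x,a]=\lambda x+\theta\eta a/L,\qquad R(x,a)=\frac{2+x}4-\frac{\eta a}{16}.
\]
In both models, $V_k$ is a constant plus $\frac x4\sum_{j<k}\lambda^j$, so $\spn(V_k)\le L$. Let $T'=\lfloor T/2\rfloor\ge T/3$, and let $N$ count the plays of action $1$ before time $T'$.

When $\theta=1$, action $0$ has gap $\frac\eta4(1-\lambda^{T-t-1})-\frac\eta{16}\ge\frac\eta{16}$ at each time $t<T'$. The assumed regret bound equals $\eta T/96$, so $\E_1N\ge T'-T/6\ge T'/2$. By \eqref{eq:kl} and Pinsker's inequality,
\[
T'/2\le\E_0N+T'\sqrt{\eta^2\,\E_0N/L}.
\]
Hence $\E_0N\ge\min\{T'/4,\,L/(16\eta^2)\}=L/(16\eta^2)$.

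When $\theta=0$, transitions do not depend on the action, and action $1$ has gap $\eta/16$. The regret in that model is at least $L/(256\eta)\ge c\sqrt{LT}/C_0$.
\end{proof}

\end{document}
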